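# A Short Proof of the Minimal Optimality Conditions in Nonsmooth Utility Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract** Westray and Zheng showed that, given a dual optimizer with finite value, the optimal terminal wealths are characterized by feasibility, a subdifferential relation and a budget equality, and that in general no two of these conditions imply the third. We give a short proof of both statements. The characterization holds for every finite concave nondecreasing utility on $(0,\infty)$, extended to zero by its limit. The counterexample applies whenever such a utility has a maximal linear section that has positive slope and is bounded away from zero and infinity. Its stock is a bounded continuous martingale and its dual optimizer is a constant.

**Keywords** Nonsmooth utility maximization · Convex duality · Minimax theorem

**Mathematics Subject Classification** 93E20 · 49J52 · 91G10

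**JEL Classification** G11

## 1 Introduction

For a smooth, strictly concave utility $U$ satisfying the hypotheses of Kramkov and Schachermayer [6], the optimal terminal wealth is $-\tilde U'(Y_*)$, where $\tilde U$ is the conjugate of $U$ and $Y_*$ solves the dual problem. The nonsmooth theory of Deelstra, Pham and Touzi [4] and of Bouchard, Touzi and Zeghal [3] only places the optimal wealth in the random interval $-\partial\tilde U(Y_*)$. A conjecture of Ocone, recorded in [4], suggests that every selection from this interval which exhausts the budget is optimal.

Westray and Zheng [10] disproved the conjecture. Their main result (Lemma 4.1 and Corollary 4.2 there) says that three conditions characterize optimality and that none follows from the other two. Their counterexample computes exit probabilities for a Brownian motion with drift, optimizes over constant strategies, identifies the dual optimizer within a family of martingale measures, and appeals to the superreplication theorem. Their characterization rests on the duality theorem of [3], which is proved by smoothing the utility and passing to the limit.

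The proof given here needs none of these steps. If the stock is a martingale and the initial capital $x$ lies inside a maximal linear section $[a,b]$ of $U$, then the dual optimizer is constant. The conjecture then asserts that every $[a,b]$-valued claim with mean $x$ can be financed from $x$, and a bet on an untraded coin shows that this is false. The characterization requires only the absence of a duality gap, which we prove by one application of the minimax theorem.

Several ingredients have earlier sources. The coin comes from [10], where it is credited to Schachermayer; see [9]. Bichuch and Sturm [2, Section 3.2] use a driftless stock and a constant dual optimizer with a partly linear utility, in a complete market and for another purpose. Minimax arguments for duality appear in [6], together with a bipolar theorem that we do not need. Bartl, Kupper and Neufeld [1] also use the device of shifting wealth by a small constant.

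Section 2 sets up the problem, proves the duality result and states the conjecture. Section 3 gives the counterexample. Section 4 proves the independence of the three conditions and the characterization.

## 2 The Utility Maximization Problem and the Conjecture

Fix a finite horizon $T$ and a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},\mathbb P)$ satisfying the usual conditions. The bond is constant and the stock prices form an $\mathbb R^d$-valued semimartingale $S$. For $x>0$, let $\mathcal X(x)$ consist of those $X\in L^0_+$ for which $X\le x+(H\cdot S)_T$ for some predictable $S$-integrable $H$ with $x+H\cdot S\ge0$. This set is convex, contains the constant $x$, and equals $x\mathcal X(1)$. For $y>0$ put

$$\mathcal Y(y):=\{Y\in L^0_+:\ \mathbb E[XY]\le y\text{ for all }X\in\mathcal X(1)\}.$$

**Assumption 2.1** The function $U:(0,\infty)\to\mathbb R$ is concave and nondecreasing, and $U(0):=U(0+)\in[-\infty,\infty)$.

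This assumption is in force throughout. Write $U'_+$ for the right derivative of $U$ and $\tilde U(y):=\sup_{z>0}\{U(z)-zy\}$ for its conjugate. The primal and dual problems are

$$u(x):=\sup_{X\in\mathcal X(x)}\mathbb E[U(X)],\qquad w(x):=\inf_{y>0}\ \inf_{Y\in\mathcal Y(y)}\big(\mathbb E[\tilde U(Y)]+xy\big).$$

We set $\mathbb E[U(X)]=-\infty$ when the negative part of $U(X)$ is not integrable. The negative part of $\tilde U(Y)$ is always integrable, since $\tilde U(Y)\ge U(1)-Y$ and $\mathbb E[Y]\le y$.

Fenchel's inequality [8, Theorem 23.5] states that $U(z)\le\tilde U(y)+zy$ for $z,y\ge0$. Equality holds exactly when $z\in-\partial\tilde U(y)$, or equivalently $y\in\partial U(z)$. Hence, for $X\in\mathcal X(x)$ and $Y\in\mathcal Y(y)$,

$$\mathbb E[U(X)]\ \le\ \mathbb E[\tilde U(Y)]+\mathbb E[XY]\ \le\ \mathbb E[\tilde U(Y)]+xy.\tag{2.1}$$

In particular $U\le u\le w$ on $(0,\infty)$. When $\mathbb E[\tilde U(Y)]<\infty$, the two ends of (2.1) agree if and only if

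$$X\in-\partial\tilde U(Y)\ \text{a.s.}\quad\text{and}\quad\mathbb E[XY]=xy.\tag{2.2}$$

We use the classical minimax theorem of Fan [5]. Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space and let $C$ be a nonempty convex set. If $L:K\times C\to\mathbb R$ is convex and lower semicontinuous in its first variable and concave in its second, then $\min_K\sup_C L=\sup_C\min_K L$.

**Theorem 2.2** *Suppose that Assumption 2.1 holds, $x>0$ and $w(x)<\infty$. Then $u(x)=w(x)$.*

*Proof* Fix $\varepsilon\in(0,x)$ and define

$$C:=\mathcal X(x-\varepsilon)\cap L^\infty,\qquad K:=\{Y\in L^2:\ 0\le Y\le U'_+(\varepsilon),\ \mathbb E[\tilde U(Y)]\le u(x)\}.$$

On $[0,U'_+(\varepsilon)]$ the function $\tilde U$ is convex, lower semicontinuous and bounded below. By Fatou's lemma, the convex functional $Y\mapsto\mathbb E[\tilde U(Y)]$ is lower semicontinuous on $\{0\le Y\le U'_+(\varepsilon)\}$ in the norm of $L^2$, hence also weakly. So $K$ is convex and weakly compact, and $L(Y,X):=\mathbb E[\tilde U(Y)+XY]$ is finite on $K\times C$, convex and weakly lower semicontinuous in $Y$, and affine in $X$.

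Given $X\in C$, take $Y=U'_+(X+\varepsilon)$. Fenchel's equality and $X+\varepsilon\in\mathcal X(x)$ give

$$\mathbb E[\tilde U(Y)+XY]=\mathbb E[U(X+\varepsilon)-\varepsilon Y]\le u(x),$$

and in particular $Y\in K$. By the minimax theorem, a single $Y\in K$ satisfies

$$\mathbb E[XY]\le u(x)-\mathbb E[\tilde U(Y)]$$

for all $X\in C$. Truncation and monotone convergence extend this to all $X\in\mathcal X(x-\varepsilon)$. Thus $Y\in\mathcal Y(y)$ whenever $(x-\varepsilon)y$ exceeds the right-hand side, which is nonnegative. It follows that $w(x-\varepsilon)\le u(x)$.

Finally, $w$ is the infimum of a nonempty family of affine functions and $w\ge U$. It is therefore finite and concave, hence continuous, on $(0,\infty)$. Letting $\varepsilon\downarrow0$ gives $w(x)\le u(x)$. $\square$

Given a dual optimizer $(y_*,Y_*)$, consider the following conditions on a random variable $\hat X$:

$$\text{(I)}\ \ \hat X\in\mathcal X(x),\qquad\text{(II)}\ \ \hat X\in-\partial\tilde U(Y_*)\ \text{a.s.},\qquad\text{(III)}\ \ \mathbb E[\hat XY_*]=xy_*.$$

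In the formulation of [10], the conjecture from [4, Remark 4.6] reads as follows.

**Conjecture 2.3** *Conditions (II) and (III) imply (I).*

*Remark 2.4* The conjecture is posed in [10] under further hypotheses. The market has an equivalent local martingale measure and $w(x)<\infty$. The utility satisfies $U(0)=0$, $U(\infty)=\infty$, the Inada conditions $U'_+(0+)=\infty$ and $U'_+(\infty)=0$, and

$$\mathrm{AE}(\tilde U):=\limsup_{y\downarrow0}\ \sup_{q\in\partial\tilde U(y)}\frac{|q|y}{\tilde U(y)}<\infty.$$

Our proofs do not use these hypotheses, but the counterexample meets all of them when $U$ is the function (3.1) below.

## 3 Counterexample

### 3.1 The Market and Its Optimizers

All we need from the utility is one linear section.

**Assumption 3.1** There are $m>0$ and $0<a<b<\infty$ such that $-\partial\tilde U(m)=[a,b]$. Equivalently, $[a,b]$ is a maximal interval on which $U$ is affine, and its slope there is $m>0$.

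Every utility as in Remark 2.4 that is not strictly concave has this property. Indeed, $U(\infty)=\infty$ gives $m>0$, and the Inada conditions give $a>0$ and $b<\infty$. For instance, the continuously differentiable utility of [10],

$$U(z)=\begin{cases}2\sqrt z,&0\le z\le1,\\ z+1,&1<z<5,\\ 2\sqrt{z-4}+4,&z\ge5,\end{cases}\tag{3.1}$$

has $m=1$ and $[a,b]=[1,5]$. For it, $\tilde U(y)=4-4y+1/y$ on $(0,1)$, so $\mathrm{AE}(\tilde U)=1$.

Choose $h>0$ with $h<a$ and $a+3h<b$, and take the initial capital $x:=a+h$. Let $T=2$, and let $(\mathcal F_t)$ be the augmented filtration of a Brownian motion $W$, with $\mathcal F=\mathcal F_T$. Define two independent fair coins and a stock by

$$\xi:=\mathbf 1_{\{W_1>0\}},\qquad\eta:=\operatorname{sgn}(W_2-W_1),\qquad S_t:=x+2h\,\mathbb E[\xi\eta\mid\mathcal F_t].$$

Then $S$ is a bounded, strictly positive martingale that equals $x$ on $[0,1]$. We take its continuous version, which every martingale of the Brownian filtration has [7, Chapter V, §3].

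Each nonnegative wealth process $x+H\cdot S$ is a local martingale, hence a supermartingale, and equals $x$ at time $1$. Therefore

$$\mathbb E[X\mid\mathcal F_1]\le x\qquad\text{for all }X\in\mathcal X(x).\tag{3.2}$$

Taking expectations shows that the constant $m$ belongs to $\mathcal Y(m)$. Since $x\in[a,b]$,

$$U(x)\le u(x)\le w(x)\le\tilde U(m)+xm=U(x).$$

Thus $X_*=x$ and $(y_*,Y_*)=(m,m)$ are optimal. There is no other dual optimizer, by (2.2) with $X=x$, because $\partial U(x)=\{m\}$. Conditions (II) and (III) become

$$\text{(II)}\ \ a\le\hat X\le b\ \text{a.s.},\qquad\text{(III)}\ \ \mathbb E[\hat X]=x.\tag{3.3}$$

### 3.2 A Selection That Cannot Be Financed

Set

$$\hat X:=a+2h\xi.$$

This claim takes values in $[a,b]$ and has mean $x$, so it satisfies (II) and (III). It is $\mathcal F_1$-measurable and exceeds $x$ with probability $1/2$, so by (3.2) it violates (I). This disproves Conjecture 2.3.

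*Remark 3.2* The horizon is deterministic, $\mathcal F_0$ is trivial and $S$ is continuous. The example therefore already has the features discussed in [10, Remarks 3.2 and 3.3].

Westray and Zheng also observe that there need be no optimizer among the deterministic linear combinations of the one-sided derivatives of $\tilde U$ at $Y_*$. This is not needed in Section 4, but our market yields it too. We use the familiar device of choosing the physical measure so that a given wealth is optimal.

**Proposition 3.3** *Suppose that Assumptions 2.1 and 3.1 hold. In the market above, under a suitable probability $\mathbb P'\sim\mathbb P$, there are a primal optimizer and a dual optimizer $(y_*,Y_*)$, but no primal optimizer is a function of $Y_*$.*

*Proof* Put $Y_*:=U'_+(S_T)$. It equals $m$ on $\{S_T\ge x\}$ and exceeds $m$ on the complementary event $\{S_T=a-h\}$, which has $\mathbb P$-probability $1/4$. Define $d\mathbb P'/d\mathbb P:=y_*/Y_*$, where $y_*>0$ is the normalizing constant. Then $\mathbb E'[XY_*]=y_*\mathbb E[X]$ for $X\ge0$. So, under $\mathbb P'$, we have $Y_*\in\mathcal Y(y_*)$ and $S_T$ satisfies (I)–(III). By (2.1) and (2.2), both $S_T$ and $(y_*,Y_*)$ are optimal, and every primal optimizer $X$ satisfies (II) and $\mathbb E[X]=x$.

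Suppose that such an $X$ is a function of $Y_*$. It is then constant on $\{S_T\ge x\}$. This event contains $\{\xi=0\}\in\mathcal F_1$, so the constant is at most $x$ by (3.2). On the complement $Y_*>m$, so (II) and concavity give $X\le a<x$. Hence $\mathbb E[X]<x$, a contradiction. $\square$

## 4 Minimal Conditions for Optimality

We return to the measure $\mathbb P$ of Section 3.1 and settle the other two implications.

**Lemma 4.1** *Suppose that Assumptions 2.1 and 3.1 hold. In the model of Section 3.1, each of (I), (II) and (III) can fail while the other two hold.*

*Proof* We use (3.3).

- The claim $a+2h\xi$ violates only (I), by Section 3.2.
- The claim $S_T$ is financed by holding one share and has mean $x$, but equals $a-h<a$ with probability $1/4$. It violates only (II).
- The constant $a$ lies in $[a,b]$ and is smaller than $x$. It violates only (III). $\square$

The characterization holds in the general market of Section 2.

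**Corollary 4.2** *Suppose that Assumption 2.1 holds. Let $x>0$ satisfy $w(x)<\infty$, and let $y_*>0$ and $Y_*\in\mathcal Y(y_*)$ attain $w(x)$. Then the primal optimizers are exactly the random variables satisfying (I), (II) and (III).*

*Proof* By Theorem 2.2, $u(x)=\mathbb E[\tilde U(Y_*)]+xy_*<\infty$. So $\hat X$ is optimal exactly when it satisfies (I) and the two ends of (2.1) agree for $(X,y,Y)=(\hat X,y_*,Y_*)$. By (2.2), they agree exactly when (II) and (III) hold. $\square$

*Remark 4.3* Lemma 4.1 and Corollary 4.2 give the main result of [10], with minimality established for every utility satisfying Assumptions 2.1 and 3.1 rather than for (3.1) alone. As in [10], the dual optimizer in Corollary 4.2 is given. Its existence under the hypotheses of Remark 2.4 is part of [3, Theorem 3.2], which we have neither used nor reproved.
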